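# A Renormalization Proof of Linearity for Embedded Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Heckerman and Meek (2019) states that the posterior log odds of an embedded Bayesian network classifier (EBNC) form a linear manifold. We give an elementary proof: perturb the probability tables freely, then renormalize them in one pass without changing the classifier. The theorem needs a correction. It is true if and only if the class is binary or the graph satisfies a simple covering condition, and our proof handles all of these cases together. We also derive the associated Laplace approximation directly and give the dimension in closed form.

# 1 Introduction

A Bayesian network for a class $Y$ and inputs $\mathbf X$ determines a conditional distribution $p(y|\mathbf x)$. Heckerman and Meek (1997, 2019) study this distribution as a local model inside a larger network, where it is called an EBNC. Theorem 1 of their 2019 paper says that the log odds attainable by an EBNC form a linear manifold. Their dimension calculations and their approximation of the marginal likelihood rest on this result.

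The log odds plainly lie in a linear space, and the difficulty is to show that they fill an open part of it. The original proof asserts the corresponding property for a set of auxiliary parameters. A supporting argument appears only for an all-binary example, by way of several further parameterizations. The closest other work is that of Wettig et al. (2003) and Roos et al. (2005), who show that a classifier is equivalent to a logistic regression when its graph satisfies a certain condition. Varando et al. (2015) obtain a related result for two classes and graphs without V-structures. These equivalences do not extend to general graphs.

In this paper, we prove openness by normalizing tables. The proof uses no Jacobians, no inverse function theorem, and no earlier result about classifiers. It has two moves. Passing a normalizing factor to an earlier table is the idea of Wettig et al. and Roos et al. Our addition is to rescale columns when no earlier table can accept the factor.

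We caution that the theorem is false in the generality in which it was stated. There is a counterexample with three nodes. We therefore prove the theorem for the EBNCs for which it holds and disprove it for the rest.

Sections 2 and 3 contain the definitions, and Section 4 contains the proof. In Section 5, we show that the remaining cases are false. In Sections 6 and 7, we recover the Laplace approximation and the dimension.

Upper-case letters stand for variables, lower-case letters for states, and bold letters for sets and configurations. Every variable has finitely many states, and at least two. The states of $Y$ are $y^1,\dots,y^r$, and $X_i$ has $r_i$ states. All probabilities are positive, so that log odds are defined. We write $\mathbf 1$ for a column of ones.

# 2 The Tables of an EBNC

Fix a network structure for $Y$ and $\mathbf X$, and let $\Theta$ be its set of positive parameters. Number the children of $Y$ as $X_1,\dots,X_h$, in an order consistent with the arcs. Let $\mathbf C_i$ be the parents of $X_i$ other than $Y$, let $\mathbf F_i=\mathbf C_i\cup\{X_i\}$, and let $\mathbf F_0$ be the parents of $Y$. The tables that involve $Y$ are

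$$\theta_0(y,\mathbf x)=p(y|\mathbf f_0),\qquad \theta_i(y,\mathbf x)=p(x_i|y,\mathbf c_i),\quad i=1,\dots,h.$$

Table $i$ depends on $\mathbf x$ only through $\mathbf F_i$. Fixing a *context* $\mathbf c_i$ turns the table of a child into an $r\times r_i$ *context matrix*, with rows indexed by $y$ and columns by $x_i$.

**Definition** *A child $X_i$ is covered if $\mathbf C_i\subseteq\mathbf F_j$ for some $j$ with $0\le j<i$.*

In naive Bayes and tree-augmented naive Bayes, every child is covered. That every child be covered is essentially the condition of Wettig et al. and Roos et al.

Heckerman and Meek discard parameters that produce independencies absent from the graph. Accordingly, we call $\theta$ *admissible* if the graph is a perfect map of the distribution and there is no context in which a child is independent of $Y$. The second clause affects our conclusions only when $Y$ is binary and some child is uncovered. Section 5 shows that it cannot in general be dropped there. The admissible set is open, because it is defined by the failure of finitely many systems of polynomial equations.

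# 3 Inference with Unnormalized Tables

Let $t=(t_0,\dots,t_h)$ be any positive tables of the same shapes as $\theta_0,\dots,\theta_h$, normalized or not. Define

$$\lambda_{k\mathbf x}(t)=\sum_{i=0}^h\log\frac{t_i(y^k,\mathbf x)}{t_i(y^1,\mathbf x)},\qquad k=2,\dots,r. \tag{1}$$

By Bayes' rule, $\lambda_{k\mathbf x}(\theta)$ is the posterior log odds $\log\,[p(y^k|\mathbf x)/p(y^1|\mathbf x)]$. The other tables of the network cancel.

Equation 1 is linear in the logarithms of the entries of $t$. Its range is the linear space $V$ of arrays in which each $\lambda_k$ is a sum of functions of $\mathbf F_0,\dots,\mathbf F_h$. Two operations leave $\lambda(t)$ unchanged: moving a positive factor from one table to another, and multiplying a table by a positive factor that does not depend on $y$.

# 4 The Image of an EBNC

The *image* of an EBNC is the set of values $\lambda(\theta)$ for admissible $\theta$. A *linear manifold* is an open subset of a linear subspace. (Allowing affine subspaces changes nothing below.)

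**Theorem 1** *If $Y$ is binary or every child is covered, then the image of the EBNC is open in $V$, and hence is a linear manifold. More generally, $\lambda(U)$ is open in $V$ for any open $U\subseteq\Theta$ on which the context matrices of the uncovered children have linearly independent rows.*

**Proof:** Two distinct probability vectors are linearly independent, so the first statement follows from the second.

Fix $\theta\in U$, and hold constant the tables that do not involve $Y$. A linear map onto $V$ is open. It therefore suffices to show that every $t$ near $\theta$ has the same log odds as some point of $U$. We normalize $t_h,\dots,t_1$, in that order.

- If $X_i$ is covered, with $\mathbf C_i\subseteq\mathbf F_j$, divide $t_i$ by its row sums $s(y,\mathbf c_i)=\sum_{x_i}t_i$, and multiply $t_j$ by $s$.

- If $X_i$ is uncovered, take each context matrix $T$ of $t_i$. Its rows are independent and $T\mathbf 1$ is near $\mathbf 1$. Hence
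$$w=\mathbf 1+T^{\top}(TT^{\top})^{-1}(\mathbf 1-T\mathbf 1)$$
is near $\mathbf 1$, so it is positive, and it satisfies $Tw=\mathbf 1$. Multiply the columns of $T$ by the entries of $w$. The rows now sum to one.

Finally, divide $t_0$ by $\sum_y t_0$.

Each step preserves $\lambda$, and none disturbs a table normalized before it. Each step is continuous near $\theta$ and fixes $\theta$. So for $t$ close enough to $\theta$, the result lies in $U$. □

The second statement includes every case in which the original argument is valid. That argument asserts that the individual log ratios in Equation 1 together range over an open set, and this assertion forces our rank condition. To see why, divide each column of a context matrix by its first entry, obtaining the matrix $R$ of ratios. Normalization implies that $Rw=\mathbf 1$ has a solution. If $v^\top R=0$ with $v\ne0$, then $v^\top\mathbf 1=0$, so $v_k\neq0$ for some $k\ge2$. After row $k$ is multiplied by $e^\varepsilon$, a solution would give $v_k(e^{-\varepsilon}-1)=0$. Thus arbitrarily close ratios are unattainable.

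# 5 The EBNCs That Are Not Linear

We now show that the restriction in Theorem 1 is necessary. We use one published fact: for any structure and any numbers of states, the multinomial parameters for which the structure is not a perfect map have Lebesgue measure zero (Meek, 1995). Equal rows in a context matrix also occur with measure zero, so the admissible set is dense in $\Theta$.

**Lemma** *If $U$ is dense in $\Theta$ and $\lambda(U)$ is a linear manifold, then $\lambda(U)$ is open in $V$.*

**Proof:** It suffices to show that the affine hull of $\lambda(U)$ is $V$. A linear functional that is constant on $\lambda(U)$ is constant on $\lambda(\Theta)$, by continuity. Its value at $\lambda(t)$ has the form $\sum_e a_e\log t_e$, where $e$ runs over table entries. Within $\Theta$, any one entry can tend to zero while the others stay bounded away from zero. Hence every $a_e$ is zero, and the functional vanishes on $V$. □

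For an example, take $Y\to X_1\leftarrow X_2$, where $Y$ has four states and both inputs are binary. Here $\mathbf F_1=\mathbf X$, so $V=\mathbb R^{12}$. But $\lambda$ is a smooth function of only $3+8=11$ free parameters, so its image has measure zero in $V$. By the lemma, the image is not a linear manifold, and discarding a further null set of parameters cannot make it one. The nonlinear constraint is easy to see. Because

$$\sum_{x_1}p(x_1|x_2)\,p(y|x_1,x_2)=p(y)$$

for both states of $X_2$, the $4\times4$ matrix of posterior probabilities is always singular.

The general statement is as follows.

**Theorem 2** *If $r\ge3$ and some child is uncovered, then the image of the EBNC is not a linear manifold. The same holds if the admissible set is replaced by any larger subset of $\Theta$.*

**Proof:** Take admissible parameters for the same graph and inputs with a binary class. Split the second class state into $r-1$ equally likely copies, chosen independently of everything else. The old class is a function of the new one, and conditioning on a copy has the same effect on $\mathbf X$ as conditioning on the original state. Hence splitting creates no independence, and the new parameters are admissible. They satisfy $\lambda_3=\lambda_2$.

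Let $X_i$ be uncovered, and let $g$ be $\varepsilon\ne0$ times the indicator of one configuration $\mathbf c$ of $\mathbf C_i$. Adding $g$ to $\lambda_3$ gives a point of $V$ as close as we like to the one just constructed. By the lemma, it suffices to show that no $\theta\in\Theta$ has $\lambda_3-\lambda_2=g$. Such a $\theta$ would satisfy

$$\prod_{l=0}^h\theta_l(y^3,\mathbf x)=e^{g(\mathbf x)}\prod_{l=0}^h\theta_l(y^2,\mathbf x). \tag{2}$$

Let $X_j$ be the last child of $Y$ in $\mathbf C_i$, with $j=0$ if there is none. Then $j<i$. For $l>j$, the state $x_l$ occurs neither in $g$ nor in $\theta_0,\dots,\theta_{l-1}$. Summing over $x_h,\dots,x_{j+1}$ in turn therefore gives Equation 2 with $j$ in place of $h$.

If $j=0$, then $g$ depends only on $\mathbf F_0$. If $j\ge1$, then $g$ is a function of $\mathbf F_j$ plus terms free of $x_j$. The change in $g$ when $x_j$ moves from its state in $\mathbf c$ to another state thus depends only on $\mathbf F_j$. That change is $-\varepsilon$ times the indicator of the rest of $\mathbf c$. An indicator depends on each of its variables, so in both cases $\mathbf C_i\subseteq\mathbf F_j$. This contradicts the choice of $X_i$. □

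Together, Theorems 1 and 2 show that *the image of an EBNC is a linear manifold if and only if $Y$ is binary or every child is covered.*

It remains to justify the second clause in the definition of admissibility. Take $Y\to X_1\leftarrow X_2$ with $Y$ and $X_1$ binary and $X_2$ ternary. Let $Y$ and $X_2$ be uniform, and let $p(x_1^2|y,x_2)$ be $3/4$ at $(y^2,x_2^3)$ and $1/2$ elsewhere. The only ordinary independence is the marginal independence of $Y$ and $X_2$, so the graph is a perfect map. The log odds vanish in contexts $x_2^1$ and $x_2^2$. Raising both log odds in context $x_2^1$ to $\varepsilon$ would force $p(y|x_2^1)\ne p(y|x_2^2)$, which the graph forbids. By the lemma, the perfect-map assumption alone does not give a linear manifold, even for a binary class.

# 6 The Laplace Approximation

When Theorem 1 applies, coordinates in a basis of $V$ are non-redundant parameters that range over an open set. Heckerman and Meek deduce their Theorem 2 from this fact through the theory of curved exponential families (Haughton, 1988). Because the log likelihood is concave in these coordinates, the ordinary Laplace argument (e.g., Tierney and Kadane, 1986) is enough. We include regularity conditions that their statement does not spell out. Some condition on the prior is unavoidable, since the approximation evaluates its density at a single point.

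**Theorem 3** *Consider a network for $Z_1,\dots,Z_s$ in which the log odds of each $Z_i$ given its parents are a one-to-one linear function of a separate vector $\phi_i\in\mathbb R^{d_i}$. Let $D$ consist of $N$ independent complete cases drawn at $\phi^*$. Suppose that the prior density $\rho$ is bounded, and is positive and twice continuously differentiable near $\phi^*$. Then, almost surely, a posterior mode $\tilde\phi$ exists for large $N$, and*

$$\log p(D)=\log\rho(\tilde\phi)+\sum_{i=1}^s\Big(L_i(\tilde\phi_i)+\frac{d_i}2\log 2\pi-\frac12\log|A_i|\Big)+O(N^{-1}),$$

*where $L_i$ is the conditional log likelihood for $Z_i$ and $A_i=-\nabla^2L_i(\tilde\phi_i)$.*

**Proof:** Put $L=\sum_iL_i$ and $d=\sum_id_i$, and let $c$ denote positive constants. The function $L/N$ averages the finitely many smooth concave functions $\log p(\mathbf z|\phi)$, weighted by empirical frequencies. Almost surely, it converges with all derivatives, uniformly on compact sets. The limit has zero gradient at $\phi^*$. Its negative second derivative in a given direction is the sum over $i$ of the expected variance, given the parents, of the change in the log odds of the observed state of $Z_i$. The reference state has log odds zero and the parameterization is one-to-one, so this sum is positive in every non-zero direction.

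Consequently, for large $N$, we have $-\nabla^2L\succeq cNI$ near $\phi^*$, and $L\le L(\phi^*)-cN$ on any fixed small sphere about $\phi^*$. Concavity extends the last bound to the exterior of the sphere. As $\rho$ is bounded, $\tilde\phi$ exists and tends to $\phi^*$. It is a stationary point of $G=L+\log\rho$, so $\nabla L(\tilde\phi)=O(1)$.

Let $A$ be block diagonal with blocks $A_i$, and write $\phi=\tilde\phi+u/\sqrt N$. On the ball $|u|\le N^{1/6}$, Taylor's theorem gives

$$G(\phi)-G(\tilde\phi)=-\frac{u^\top Au}{2N}+\frac{P(u)}{\sqrt N}+O\Big(\frac{|u|^2+|u|^4}N\Big),$$

where $P$ is a cubic form with bounded coefficients. The last two terms are bounded on the ball, so their exponential is $1+P(u)/\sqrt N+O((1+|u|^8)/N)$. The odd term integrates to zero against the Gaussian. The ball therefore contributes

$$e^{G(\tilde\phi)}(2\pi)^{d/2}|A|^{-1/2}\,\big(1+O(N^{-1})\big)$$

to $p(D)=\int e^L\rho$. This quantity is of order $e^{L(\tilde\phi)}N^{-d/2}$. On the boundary of the ball, and by concavity beyond it, $L\le L(\tilde\phi)-cN^{1/3}$. Since $\rho$ integrates to one, the exterior contribution is absorbed in the error term. Taking logarithms completes the proof. □

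# 7 A Formula for the Dimension

A basis of $V$ can be written down without Gaussian elimination. The construction is the standard one for hierarchical log-linear models (e.g., Lauritzen, 1996). Related polynomial representations of classifiers appear in Heckerman and Meek (1997) and Varando et al. (2015).

The constant function and the indicators of all states but the first form a basis for the functions of one variable. Products of these, with one factor per variable, form a basis for the functions of $\mathbf X$. The products that involve only variables in $\mathbf F_i$ span the functions of $\mathbf F_i$. Thus, if $\mathcal K$ is the collection of sets contained in at least one $\mathbf F_i$, then

$$\dim V=(r-1)\sum_{\mathbf S\in\mathcal K}\ \prod_{X_j\in\mathbf S}(r_j-1). \tag{3}$$

Whenever Theorem 1 applies, Equation 3 is the dimension of the EBNC, and the coefficients of these products are global non-redundant parameters.

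When all variables are binary, the dimension is simply $|\mathcal K|$. With $n$ inputs, this is $n+1$ for naive Bayes and $2n$ for a Markov chain conditioned on $Y$. In the example of Section 6 of Heckerman and Meek (2019), with their numbering, the sets $\mathbf F_i$ are $\{X_1,X_2\}$, $\{X_1,X_3,X_4\}$, and $\{X_2,X_3,X_5\}$. Counting their subsets by size gives $1+5+7+2=15$, in agreement with the value found there.
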